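# Distributed Approximate Newton Method with Optimal, Condition-Free Bit Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the local Hessians agree up to a constant factor, distributed approximate Newton methods converge at a rate that does not depend on the condition number. Existing compressed versions lose this property, because their bit cost grows with the condition number. We show that the loss is avoidable. For arbitrary twice continuously differentiable convex losses on $\mathbb R^d$ with similar positive definite Hessians, we give an algorithm that uses one round per iteration and $O(d)$ expected bits per message. It reaches relative accuracy $\epsilon$ with $O(d\log(1/\epsilon))$ bits per worker, which is optimal for small $\epsilon$. No Lipschitz, strong convexity or self-concordance constant is assumed. The key is that every machine decodes with its own loss. A machine that does not must receive $\Omega(d\log\kappa)$ bits at condition number $\kappa$. For quadratic losses we also obtain the optimal leading constant as the Hessians approach each other, and a nearly optimal variant that takes $O(d^2)$ time per message.**

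## I. Introduction

The communication cost of distributed learning is the number of rounds times the number of bits per round. Newton-type methods such as DANE [2], DiSCO [3], GIANT [4] and DINGO [5] reduce the first factor, and compression reduces the second. Ghosh, Maity, Mazumdar and Ramchandran [1] asked whether the two savings can be combined, so that compression comes for free. They compressed the messages of DINGO, and left open the analysis of a compressed method with a single round per iteration under reasonable assumptions.

The main attraction of a Newton-type method is that its rate can be independent of the condition number $\kappa$. Compression is free only if it preserves this property. A standard compressor controls the Euclidean error, while a Newton step needs a small error in the norm of the Hessian, and the two relative errors can differ by a factor $\sqrt\kappa$. For example, the step size in [1, Theorem 3] is positive only when the relative compression error is $O(1/\kappa)$. The known remedies spend about $\log\kappa$ bits per coordinate, or first agree on a preconditioner by exchanging about $d^2$ numbers.

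In this paper, we show that neither is necessary. When the local Hessians are similar, each machine already holds an approximate copy of the geometry, and it can use that copy to decode. There are two difficulties:

1) *No common norm:* The sender and the receiver know the relevant norm only up to a constant factor, so they cannot simply build a common grid from it.
2) *No regularity:* The gradient of a general convex loss can change greatly over an arbitrarily short distance. No rounding precision fixed in advance is safe for the iterate, and the Hessian at one point need not describe any useful neighborhood.

We handle the first with a code whose cost depends only on a ratio of volumes. For the second, we replace the Hessian norm by a norm built from the Bregman divergence, and show that damped steps change it by a bounded factor. We then perturb the *gradient* at the next iterate instead of the iterate itself. Each worker locates the resulting point using the determinant of its own Hessian.

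*Summary of Contributions:* Let $K$ be the factor within which the Hessians agree.

- For general convex losses, $O(K\log(1/\epsilon))$ rounds with $O(d\log(2K))$ expected bits per message suffice (Theorem 1). The number of rounds has the same order as for the uncompressed method.
- For constant $K$ and small $\epsilon$, the bit complexity per worker is therefore $\Theta(d\log(1/\epsilon))$ (Theorem 4). To our knowledge, no finite bound in terms of $d$, $K$ and $\epsilon$ alone was known, even for least squares. No method with data-independent decoders can have one (Theorem 5).
- For quadratic losses, we attain the optimal leading constant as $K\to1$ (Theorem 2). An explicit $O(d^2)$-time code loses only a doubly logarithmic factor at high accuracy (Theorem 3).

Our setting differs from that of [1], which allows non-convex losses and dissimilar Hessians. Theorems 1 and 2 concern communication only: they use shared randomness and do not restrict local computation.

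### A. Related Work

*Distributed Second Order Optimization:* The uncompressed iteration behind our algorithm is DANE [2] with the subproblem solved at the central machine. It is a Bregman gradient method, and its linear rate under Hessian similarity follows from [7]; see also [8]. COMRADE [6] uses one compressed round per iteration, but converges only up to a statistical error. The methods of [9]–[11] learn Hessians from compressed corrections, and their messages consist of real numbers.

*Bit Complexity:* Tsitsiklis and Luo [12] proved a lower bound of order $d\log(1/\epsilon)$, which Korhonen and Alistarh [13] extended to many machines. Gradient descent with quantized differences on a shrinking grid [12]–[14] approaches this bound only for bounded $\kappa$. The closest results to ours are the quantized preconditioners of Alimisis, Davies and Alistarh [15] and the least squares protocol of Ghadiri et al. [16]. They do not need similar Hessians. Both pay a term of order $d^2$ and use a precision that grows with $\kappa$.

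*Coding with Side Information:* Decoding with the help of a nearby point goes back to [17], and is used for distributed mean estimation in [18]. There the norm is common knowledge. Our Lemma 1 is a zero-error form of known protocols for parties with different priors [19]–[21]. The measure $\det\nabla^2f(\mathbf w)\,d\mathbf w$ is the classical Monge–Ampère measure [22], and measuring volume on the dual side is familiar in convex approximation [23]. The code in Section IV combines nearest-plane rounding [24], [25] with modulo reduction [18], [26]. Our contribution is to show that an entire approximate Newton method can be run with bounded volume ratios, under no assumption on curvature other than similarity.

## II. Background and Problem Statement

We consider the problem

$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w),\qquad f=\frac1m\sum_{i=1}^m f_i, \tag{1}$$

where worker $i$ knows only $f_i$. The central machine, numbered $0$, knows only a reference loss $f_0$, typically a multiple of the loss on its own sample. Messages are self-delimiting bit strings. In one *round*, each worker sends one message to the central machine, which then broadcasts one message. The machines may share randomness that is independent of the losses. Local arithmetic is exact.

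*Notation:* We write $|\mathbf v|$ for the Euclidean norm and $|\mathbf v|_{\mathbf M}=(\mathbf v^T\mathbf M\mathbf v)^{1/2}$. Let $\mathbf H_i=\nabla^2f_i$ and

$$D_i(\mathbf u,\mathbf w)=f_i(\mathbf u)-f_i(\mathbf w)-\langle\nabla f_i(\mathbf w),\mathbf u-\mathbf w\rangle,$$

and define $D_f$ likewise. We assume that $f$ has a minimizer $\mathbf w^*$, and put $F=f-f(\mathbf w^*)$.

**Assumption 1** (Similarity)**.** *The functions $f_0,\dots,f_m$ are twice continuously differentiable. For a known $K\ge1$, all $i$ and all $\mathbf w$,*

$$0\prec K^{-1}\mathbf H_0(\mathbf w)\preceq\mathbf H_i(\mathbf w)\preceq\mathbf H_0(\mathbf w).$$

Integrating along segments shows that $D_i$ and $D_f$ lie between $D_0/K$ and $D_0$. If the central machine has no data, worker 1 can take its role, with reference loss $Kf_1$ and similarity $K^2$.

As an example, consider least squares with $n\ge C(d+\log m)$ Gaussian feature vectors per machine. With high probability, Assumption 1 holds with $K=1+O(\sqrt{(d+\log m)/n})$, for every nonsingular feature covariance [27].

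**Definition 1** (Local norm)**.** *For $0\le i\le m$, $\mathbf w\in\mathbb R^d$ and $r>0$, let*

$$\|\mathbf g\|_{i,\mathbf w,r}=\sup_{\mathbf u\in\mathbb R^d}\frac{|\langle\mathbf g,\mathbf u-\mathbf w\rangle|}{r+D_i(\mathbf u,\mathbf w)}.$$

The convex function $D_i(\cdot,\mathbf w)$ is positive away from $\mathbf w$, so it grows at least linearly. Hence the supremum is finite and defines a norm, which machine $i$ can evaluate alone. For a quadratic loss it equals $|\mathbf g|_{\mathbf H_i^{-1}}/\sqrt{2r}$. Assumption 1 gives

$$\|\mathbf g\|_{0,\mathbf w,r}\le\|\mathbf g\|_{i,\mathbf w,r}\le K\|\mathbf g\|_{0,\mathbf w,r}. \tag{2}$$

**Assumption 2** (Initial scale)**.** *All machines know a point $\mathbf w_0$ and a number $r_0>0$ such that $D_0(\mathbf w^*,\mathbf w_0)\le r_0$ and $\|\nabla f_i(\mathbf w_0)\|_{0,\mathbf w_0,r_0}\le1/2$ for $1\le i\le m$.*

This assumption fixes the unit of accuracy. We call $\mathbf w$ an *$\epsilon$-solution* if $F(\mathbf w)\le\epsilon r_0$. If $f_0$ grows superlinearly, every sufficiently large $r_0$ is valid. For quadratic losses, $r_0=4K\max_{i\ge1}(f_i(\mathbf w_0)-\min f_i)$ is valid.

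The following lemma transmits a point to receivers who know only roughly where to look.

**Lemma 1.** *Let $R\ge1$ be known to all parties. A sender knows Borel sets $S\subseteq W\subseteq\mathbb R^n$ with $0<\operatorname{vol}W\le R\operatorname{vol}S<\infty$. Each receiver knows only a Borel set $U$ with $S\subseteq U\subseteq W$, which may differ between receivers. With shared randomness, one message of expected length at most $\log_2R+6$ lets all parties agree, almost surely, on a point of $S$.*

*Proof.* The parties share a unit-rate Poisson process on $\mathbb R^n\times(0,\infty)$, whose last coordinate we call time. Each point carries an independent infinite string of fair bits as its label.

The sender selects the earliest point $Z$ over $S$. Call a point a *rival* if it lies over $W$ and is earlier than $Z$. The time of $Z$ has mean $1/\operatorname{vol}S$ and is independent of the process over $W\setminus S$. So the expected number of rivals is at most $R$.

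Let $b=\lceil\log_2R\rceil$. Let $J\ge0$ be the least integer such that no rival shares the first $b+J$ label bits of $Z$. The sender transmits $J$ in unary, followed by these $b+J$ bits. A receiver outputs the earliest point over $U$ whose label begins with them. This point is $Z$, because $Z$ lies over $U$ and every earlier point over $U$ is a rival.

A union bound gives $\Pr(J>j)\le R2^{-b-j}\le2^{-j}$, so $\mathbb EJ\le2$. The length $b+2J+1$ has mean at most $\log_2R+6$. ∎

Every use of the lemma below takes a fresh Poisson process.

## III. Compression for General Convex Losses

Set

$$r_t=\Big(1-\frac1{4K}\Big)^tr_0,\qquad \eta=\frac1{18K},\qquad \|\cdot\|_{i,t}=\|\cdot\|_{i,\mathbf w_t,r_t}.$$

Let $B_{i,t}(\mathbf g,a)$ be the closed ball with center $\mathbf g$ and radius $a$ in the norm $\|\cdot\|_{i,t}$. Machine $i$ searches for the next iterate in a closed set of the form

$$\Omega_{i,t}(c)=\{\mathbf w:\ D_i(\mathbf u,\mathbf w)\le c\,(r_t+D_i(\mathbf u,\mathbf w_t))\ \text{ for all }\mathbf u\}.$$

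For $E\subseteq\mathbb R^d$ and a positive function $h$, write

$$\langle E,h\rangle=\{(\mathbf w,y):\mathbf w\in E,\ 0<y<h(\mathbf w)\}\subseteq\mathbb R^{d+1}.$$

---

**Algorithm 1**

**Input:** $\mathbf w_0$, $r_0$, $K$, $T$. Set $\hat{\mathbf g}_{i,-1}=\mathbf 0$ for every worker.

**For** $t=0,\dots,T-1$:

1. Worker $i$ sends a vector $\hat{\mathbf g}_{i,t}$ to the central machine by Lemma 1, with $R=(90K^2)^d$ and
$$S=B_{i,t}(\nabla f_i(\mathbf w_t),\eta),\qquad U=B_{0,t}(\hat{\mathbf g}_{i,t-1},5),\qquad W=B_{i,t}(\hat{\mathbf g}_{i,t-1},5K).$$
2. The central machine forms $\hat{\mathbf g}_t=\frac1m\sum_i\hat{\mathbf g}_{i,t}$ and the set of acceptable iterates
$$E_t=\big\{\mathbf w:\ \nabla f_0(\mathbf w)\in B_{0,t}\big(\nabla f_0(\mathbf w_t)-\tfrac12\hat{\mathbf g}_t,\ \eta\big)\big\}.$$
3. It broadcasts a point $(\mathbf w_{t+1},y)$ by Lemma 1, with $R=(36K^4)^d$ and
$$S=\langle E_t,K^{-d}\det\mathbf H_0\rangle,\qquad U_i=\langle\Omega_{i,t}(2K),\det\mathbf H_i\rangle,\qquad W=\langle\Omega_{0,t}(2K^2),\det\mathbf H_0\rangle.$$
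Worker $i$ decodes with $U_i$. The coordinate $y$ is discarded.

---

Every set depends only on information held by the machine that uses it. When $f_0$ is quadratic, $E_t$ is a small ellipsoid around the damped Newton point $\mathbf w_t-\frac12\mathbf H_0^{-1}\hat{\mathbf g}_t$.

**Theorem 1.** *Under Assumptions 1 and 2, almost surely all messages of Algorithm 1 are decoded correctly and*

$$f(\mathbf w_t)-f(\mathbf w^*)\le2\Big(1-\frac1{4K}\Big)^tr_0\qquad\text{for all }t\le T.$$

*The expected length is at most $d\log_2(90K^2)+6$ bits for a worker's message and $d\log_2(36K^4)+6$ bits for a broadcast. In particular, for $\epsilon\le1/2$, all machines hold an $\epsilon$-solution after $\lceil4K\ln(2/\epsilon)\rceil$ rounds and $O(K\log(2K)\,d\log(1/\epsilon))$ expected bits per worker.*

**Remark 1.** *The Hessians may be arbitrarily ill-conditioned and may vary arbitrarily fast. The message length does not depend on the losses, on $m$, or on the accuracy.*

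**Remark 2.** *The convergence bound holds for every choice of points from the sets $S$. By the tail bound in Lemma 1, the messages can also be given fixed length, at a cost of $O(\log(mT/\gamma))$ extra bits each and total failure probability $\gamma$.*

The proof rests on the next lemma. It says that a damped step makes progress and also keeps the whole function $r+D_0(\cdot,\mathbf w)$ within a constant factor. This takes the place of self-concordance.

**Lemma 2.** *Let Assumption 1 hold. Fix $\mathbf w$ and $r>0$, put $V=r+D_0(\cdot,\mathbf w)$, and suppose that*

$$D_0(\mathbf w^*,\mathbf w)\le r,\qquad F\le2V\ \text{ on }\mathbb R^d. \tag{3}$$

*Let $\zeta=1/(12K)$, $r'=(1-3\zeta)r$ and $\|\mathbf e\|_{0,\mathbf w,r}\le\zeta$. Then there is a unique $\mathbf w'$ with*

$$\nabla f_0(\mathbf w')=\nabla f_0(\mathbf w)-\tfrac12\nabla f(\mathbf w)+\mathbf e. \tag{4}$$

*With $V'=r'+D_0(\cdot,\mathbf w')$, the following hold:*

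*(a) the pair $(\mathbf w',r')$ satisfies (3);*

*(b) $V/4\le V'\le2V$ on $\mathbb R^d$;*

*(c) $\|\mathbf g\|_{0,\mathbf w',r'}\le8\|\mathbf g\|_{0,\mathbf w,r}$ for all $\mathbf g$;*

*(d) $\|\nabla f_i(\mathbf w')-\nabla f_i(\mathbf w)\|_{0,\mathbf w',r'}\le4$ for all $i$.*

*Proof.* Define

$$G(\mathbf u)=D_0(\mathbf u,\mathbf w)+\tfrac12\big(F(\mathbf u)-D_f(\mathbf u,\mathbf w)\big)-\langle\mathbf e,\mathbf u-\mathbf w\rangle.$$

The function $F-D_f(\cdot,\mathbf w)$ is affine with slope $\nabla f(\mathbf w)$. So $G$ is $f_0$ plus an affine function, and (4) says that $\nabla G(\mathbf w')=\mathbf 0$. We have $12\zeta D_0\le D_f\le D_0$, $\zeta\le1/12$ and $|\langle\mathbf e,\mathbf u-\mathbf w\rangle|\le\zeta V(\mathbf u)$. Therefore

$$\tfrac5{12}D_0(\cdot,\mathbf w)+\tfrac12F-\zeta r\ \le\ G\ \le\ (1-5\zeta)D_0(\cdot,\mathbf w)+\tfrac12F+\zeta r. \tag{5}$$

By the lower bound, the strictly convex function $G$ tends to infinity at infinity. It thus has a unique critical point $\mathbf w'$, and $D_0(\cdot,\mathbf w')=G-G(\mathbf w')$. From (5) and (3),

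$$-\zeta r\le G(\mathbf w')\le G(\mathbf w^*)\le(1-4\zeta)r=r'-\zeta r. \tag{6}$$

Hence $D_0(\mathbf w^*,\mathbf w')=G(\mathbf w^*)-G(\mathbf w')\le r'$.

Since $V'=r'+G-G(\mathbf w')$, (6) also gives $G+\zeta r\le V'\le G+r'+\zeta r$. Combining this with (5) and $r'+2\zeta r\le r$,

$$\tfrac5{12}D_0(\cdot,\mathbf w)+\tfrac12F\ \le\ V'\ \le\ V+\tfrac12F. \tag{7}$$

The left inequality gives $F\le2V'$, which completes (a). Together with $r\le\frac43r'\le\frac43V'$, it gives $V\le(\frac43+\frac{12}5)V'\le4V'$. The right inequality and (3) give $V'\le2V$. This proves (b).

By (b), $V(\mathbf w')\le4r'\le4V'(\mathbf u)$ for every $\mathbf u$. Then (c) follows from

$$|\langle\mathbf g,\mathbf u-\mathbf w'\rangle|\le\|\mathbf g\|_{0,\mathbf w,r}\big(V(\mathbf u)+V(\mathbf w')\big)\le8\|\mathbf g\|_{0,\mathbf w,r}V'(\mathbf u).$$

For (d), use the three-point identity

$$\langle\nabla f_i(\mathbf w')-\nabla f_i(\mathbf w),\mathbf u-\mathbf w'\rangle=D_i(\mathbf u,\mathbf w)-D_i(\mathbf u,\mathbf w')-D_i(\mathbf w',\mathbf w).$$

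The right side is at most $V(\mathbf u)\le4V'(\mathbf u)$, and at least $-D_0(\mathbf u,\mathbf w')-4r'\ge-4V'(\mathbf u)$. ∎

*Proof of Theorem 1.* We show by induction that $(\mathbf w_t,r_t)$ satisfies (3) and that each use of Lemma 1 is valid. Write $V_t=r_t+D_0(\cdot,\mathbf w_t)$.

*Initialization.* Convexity and Assumption 2 give $F(\mathbf w_0)\le\langle\nabla f(\mathbf w_0),\mathbf w_0-\mathbf w^*\rangle\le\frac12V_0(\mathbf w^*)\le r_0$. Hence

$$F(\mathbf u)=F(\mathbf w_0)+D_f(\mathbf u,\mathbf w_0)+\langle\nabla f(\mathbf w_0),\mathbf u-\mathbf w_0\rangle\le\tfrac32V_0(\mathbf u),$$

so (3) holds at $t=0$.

*The workers' messages.* Let $\mathbf g\in S$. For $t\ge1$, pass from $\mathbf g$ to $\nabla f_i(\mathbf w_t)$, then to $\nabla f_i(\mathbf w_{t-1})$, then to $\hat{\mathbf g}_{i,t-1}$. By (2), and Lemma 2(c),(d) for the previous step,

$$\|\mathbf g-\hat{\mathbf g}_{i,t-1}\|_{0,t}\le\eta+4+8\eta\le5.$$

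For $t=0$ this distance is at most $\eta+1/2$. Thus $S\subseteq U$, and $U\subseteq W$ by (2). The sets $S$ and $W$ are balls of the same norm, so their volume ratio is $(5K/\eta)^d=(90K^2)^d$.

*The step.* By (2), $\|\hat{\mathbf g}_t-\nabla f(\mathbf w_t)\|_{0,t}\le\eta$. So every point of the ball that defines $E_t$ equals the right side of (4) for some $\mathbf e$ with $\|\mathbf e\|_{0,t}\le3\eta/2=\zeta$. Lemma 2 now gives three facts:

- $\nabla f_0$ maps $E_t$ onto this entire ball;
- every $\mathbf w'\in E_t$ satisfies (3) with $r_{t+1}$;
- $E_t\subseteq\Omega_{0,t}(2)$.

*The broadcast.* Since $D_0/K\le D_i\le D_0$,

$$E_t\subseteq\Omega_{0,t}(2)\subseteq\Omega_{i,t}(2K)\subseteq\Omega_{0,t}(2K^2).$$

Assumption 1 also gives $K^{-d}\det\mathbf H_0\le\det\mathbf H_i\le\det\mathbf H_0$. Hence $S\subseteq U_i\subseteq W$ for every worker.

The map $\nabla f_0$ is injective and continuously differentiable. By change of variables,

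$$\operatorname{vol}\langle E,\det\mathbf H_0\rangle=\int_E\det\mathbf H_0=\operatorname{vol}\nabla f_0(E)$$

for every Borel set $E$. With $v=\operatorname{vol}B_{0,t}(\mathbf 0,1)$, this gives $\operatorname{vol}S=(\eta/K)^dv$.

To bound $\operatorname{vol}W$, let $\mathbf w\in\Omega_{0,t}(c)$ with $c\ge1$. Taking $\mathbf u=\mathbf w_t$ in the definition gives $D_0(\mathbf w_t,\mathbf w)\le cr_t$. So for every $\mathbf u$, the quantity

$$\langle\nabla f_0(\mathbf w)-\nabla f_0(\mathbf w_t),\mathbf u-\mathbf w_t\rangle=D_0(\mathbf u,\mathbf w_t)+D_0(\mathbf w_t,\mathbf w)-D_0(\mathbf u,\mathbf w)$$

lies between $-cV_t(\mathbf u)$ and $cV_t(\mathbf u)$. Thus $\nabla f_0(\Omega_{0,t}(c))\subseteq B_{0,t}(\nabla f_0(\mathbf w_t),c)$, and $\operatorname{vol}W\le(2K^2)^dv$. The volume ratio is at most $(2K^3/\eta)^d=(36K^4)^d$.

All machines therefore agree on some $\mathbf w_{t+1}\in E_t$, which completes the induction. Evaluating (3) at $\mathbf w_t$ gives $F(\mathbf w_t)\le2r_t$, and Lemma 1 gives the message lengths. ∎

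## IV. Compression for Quadratic Losses

In this section each $\mathbf H_i$ is constant, and $\mathbf H=\nabla^2f$. This covers least squares, as well as each Newton system of a general loss. Put $s_0=\sqrt{2r_0}$. Assumption 2 gives $|\mathbf w_0-\mathbf w^*|_{\mathbf H_0}\le s_0$ and $|\nabla f_i(\mathbf w_0)|_{\mathbf H_0^{-1}}\le s_0/2$. Assumption 1 gives

$$|(\mathbf I-\mathbf H_0^{-1}\mathbf H_i)\mathbf v|_{\mathbf H_0}=|(\mathbf H_0-\mathbf H_i)\mathbf v|_{\mathbf H_0^{-1}}\le(1-1/K)|\mathbf v|_{\mathbf H_0}, \tag{8}$$

and the same holds with $\mathbf H$ in place of $\mathbf H_i$. Both protocols below compress the undamped step $\mathbf w_t-\mathbf H_0^{-1}\hat{\mathbf g}_t$.

### A. The Leading Constant

**Theorem 2.** *Let the losses be quadratic and satisfy Assumptions 1 and 2. Let $0<\rho\le1/4$ with $1-1/K\le\rho$. Then an $\epsilon$-solution can be found almost surely while each worker sends, and receives, at most*

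$$\left\lceil\frac{\log_2(1/\epsilon)}{2\log_2(1/(3\rho))}\right\rceil\big(d\log_2(4/\rho)+6\big)$$

*bits in expectation.*

*Proof.* Let $s_t=(3\rho)^ts_0$. The central machine predicts the local gradients by $\mathbf p_{i,0}=\mathbf 0$ and $\mathbf p_{i,t+1}=\hat{\mathbf g}_{i,t}+\mathbf H_0(\mathbf w_{t+1}-\mathbf w_t)$. We maintain

$$|\mathbf w_t-\mathbf w^*|_{\mathbf H_0}\le s_t,\qquad|\nabla f_i(\mathbf w_t)-\mathbf p_{i,t}|_{\mathbf H_0^{-1}}\le s_t.$$

Worker $i$ uses Lemma 1, where $S$ and $W$ are the $\mathbf H_i^{-1}$-balls of radii $\rho s_t$ and $4s_t$ around $\nabla f_i(\mathbf w_t)$. The set $U$ is the $\mathbf H_0^{-1}$-ball of radius $2s_t$ around $\mathbf p_{i,t}$. The inclusions hold because $1+\rho\le2$ and $3\sqrt K\le4$.

For the broadcast, $S$ is the $\mathbf H_0$-ball of radius $\rho s_t$ around $\mathbf w_t-\mathbf H_0^{-1}\hat{\mathbf g}_t$. By (8), its points are within $3\rho s_t=s_{t+1}$ of $\mathbf w^*$ in this norm, hence within $2s_t$ of $\mathbf w_t$. So we may take for $U_i$ the $\mathbf H_i$-ball of radius $2s_t$, and for $W$ the $\mathbf H_0$-ball of radius $4s_t$, both around $\mathbf w_t$. By (8), the next prediction error is at most $\rho s_t+2\rho s_t=s_{t+1}$.

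All volume ratios equal $(4/\rho)^d$, and $F(\mathbf w_T)\le s_T^2/2=(3\rho)^{2T}r_0$. ∎

**Remark 3.** *As $\epsilon\to0$, this cost is $(1+O(1/\log(1/\rho)))\,\frac d2\log_2(1/\epsilon)$. By Theorem 4, the coefficient $d/2$ cannot be lowered even when every Hessian is the identity. In Gaussian least squares with $n\gg d+\log m$, an unknown and arbitrarily ill-conditioned covariance thus costs nothing to first order.*

### B. A Fast Code

A sender holds a vector $\mathbf v$ and a positive definite matrix $\mathbf M$. A receiver holds a guess $\mathbf v^0$ and a matrix $\mathbf M'$ with $\mathbf M/K\preceq\mathbf M'\preceq K\mathbf M$. Both know a scale $s$ and an integer $N$. Factor $\mathbf M=\mathbf L^T\mathbf L$ and $\mathbf M'=\mathbf L'^T\mathbf L'$, with lower triangular factors that have positive diagonals. Since

$$L_{kk}^2=\min\{\mathbf x^T\mathbf M\mathbf x:\ x_1=\dots=x_{k-1}=0,\ x_k=1\},$$

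we have $K^{-1/2}\le L'_{kk}/L_{kk}\le K^{1/2}$.

*Encoding:* For $k=1,\dots,d$, let $a_k=\lfloor\log_2(s/L_{kk})\rfloor$. Round

$$v_k-L_{kk}^{-1}\sum_{j<k}L_{kj}(\hat v_j-v_j)$$

randomly and without bias to an adjacent multiple of $2^{a_k}$. Call the result $\hat v_k=2^{a_k}z_k$. Send $a_k$ modulo $\lceil\log_2K\rceil+3$, and $z_k$ modulo $N$.

*Decoding:* The integer $a_k$ is within $\frac12\log_2K+1$ of $\lfloor\log_2(s/L'_{kk})\rfloor$, so its residue determines it. For $k=1,\dots,d$ in turn, choose the $z_k$ in the received residue class that minimizes $|(\mathbf L'(\hat{\mathbf v}-\mathbf v^0))_k|$.

**Lemma 3.** *The coordinates of $\mathbf L(\hat{\mathbf v}-\mathbf v)$ are martingale differences bounded by $s$. Decoding is correct if every coordinate of $\mathbf L'(\hat{\mathbf v}-\mathbf v^0)$ has magnitude at most $Ns/(4\sqrt K)$.*

*Proof.* The $k$th coordinate of $\mathbf L(\hat{\mathbf v}-\mathbf v)$ is $L_{kk}$ times the $k$th rounding error, and $s/2<2^{a_k}L_{kk}\le s$. Once the earlier coordinates are decoded, the candidates for $(\mathbf L'(\hat{\mathbf v}-\mathbf v^0))_k$ are spaced $N2^{a_k}L'_{kk}>Ns/(2\sqrt K)$ apart. Under the stated condition, the true candidate is the one closest to zero. ∎

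**Theorem 3.** *Let the losses be quadratic and satisfy Assumptions 1 and 2, and let $\epsilon,\gamma\in(0,1/4)$. There is a protocol without shared randomness that finds an $\epsilon$-solution with probability at least $1-\gamma$, in $T=O(K\log(dK/(\epsilon\gamma)))$ rounds. Each message has*

$$O\big(d\,[\log(2K)+\log\log(dmT/\gamma)]\big)$$

*bits. After $O(d^3)$ preprocessing per machine, it is encoded and decoded in $O(d^2)$ operations.*

*Proof.* Let $s_t=(1-1/(2K))^ts_0$, and use the code above with $s=s_t$ in round $t$.

- Worker $i$ encodes $\nabla f_i(\mathbf w_t)$ with $\mathbf M=\mathbf H_i^{-1}$. The central machine decodes $\hat{\mathbf g}_{i,t}$ with $\mathbf M'=\mathbf H_0^{-1}$ and guess $\hat{\mathbf g}_{i,t-1}$, where $\hat{\mathbf g}_{i,-1}=\mathbf 0$.
- The central machine encodes $\mathbf w_t-\mathbf H_0^{-1}\hat{\mathbf g}_t$ with $\mathbf M=\mathbf H_0$. Worker $i$ decodes $\mathbf w_{t+1}$ with $\mathbf M'=\mathbf H_i$ and guess $\mathbf w_t$.

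We analyze the ideal process in which all decoding is correct. The real process coincides with it whenever the ideal process always meets the condition of Lemma 3.

For a random vector $\mathbf X$, let $[\mathbf X]_{\mathbf M}$ be the supremum of the subgaussian norms $\|\ell(\mathbf X)\|_{\psi_2}$ over linear functionals $\ell$ with $|\ell(\mathbf x)|\le|\mathbf x|_{\mathbf M}$. Here $\|Y\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{Y^2/a^2}\le2\}$. The quantity $[\cdot]_{\mathbf M}$ is a norm, and a deterministic linear map increases it by at most the corresponding operator norm.

Let $\boldsymbol\xi_{i,t}$ and $\boldsymbol\xi_t$ be the rounding errors of worker $i$ and of the central machine. Lemma 3 and the Azuma–Hoeffding inequality give $[\boldsymbol\xi_{i,t}]_{\mathbf H_0^{-1}}\le[\boldsymbol\xi_{i,t}]_{\mathbf H_i^{-1}}\le Cs_t$ and $[\boldsymbol\xi_t]_{\mathbf H_0}\le Cs_t$, for an absolute constant $C\ge1$. The error $\mathbf x_t=\mathbf w_t-\mathbf w^*$ obeys

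$$\mathbf x_{t+1}=(\mathbf I-\mathbf H_0^{-1}\mathbf H)\mathbf x_t-\frac1m\sum_i\mathbf H_0^{-1}\boldsymbol\xi_{i,t}+\boldsymbol\xi_t.$$

By (8), $[\mathbf x_{t+1}]_{\mathbf H_0}\le(1-1/K)[\mathbf x_t]_{\mathbf H_0}+2Cs_t$. Induction gives $[\mathbf x_t]_{\mathbf H_0}\le4CKs_t$.

For a broadcast, $\hat{\mathbf v}-\mathbf v^0=\mathbf x_{t+1}-\mathbf x_t$. For a worker's message, it equals $\mathbf H_i(\mathbf x_t-\mathbf x_{t-1})+\boldsymbol\xi_{i,t}-\boldsymbol\xi_{i,t-1}$ when $t\ge1$, and $\nabla f_i(\mathbf w_0)+\boldsymbol\xi_{i,0}$ when $t=0$. Since $s_{t-1}\le2s_t$, in every case $[\hat{\mathbf v}-\mathbf v^0]_{\mathbf M'}=O(Ks_t)$.

Each row of $\mathbf L'$ is a fixed functional bounded by $|\cdot|_{\mathbf M'}$. So each of the $2dmT$ decoded coordinates violates the condition of Lemma 3 with probability at most $2\exp(-cN^2/K^3)$, for an absolute $c>0$. Some $N=O(K^{3/2}\sqrt{\log(dmT/\gamma)})$ makes the total at most $\gamma/2$.

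Finally, $\mathbb EF(\mathbf w_T)\le\frac12\mathbb E|\mathbf x_T|_{\mathbf H_0}^2=O(dK^2s_T^2)$. For the stated $T$, Markov's inequality gives $F(\mathbf w_T)\le\epsilon r_0$ except with probability $\gamma/2$. ∎

**Remark 4.** *The rounding error can have norm of order $\sqrt d\,s_t$, but it is of order $s_t$ in each fixed direction. The decoder needs only the second fact. This is why the code avoids $\log d$ bits per coordinate.*

## V. Lower Bounds

The first bound is a standard packing argument in the manner of [12], [13]. We include it to identify the constant.

**Theorem 4.** *Suppose that, on every quadratic instance with $K=1$, the central machine outputs an $\epsilon$-solution with probability at least $1-\gamma$. Then on some distribution of such instances, every worker sends at least*

$$(1-\gamma)\,d\log_2\frac1{5m\sqrt\epsilon}-1$$

*bits in expectation.*

*Proof.* Let $P$ be a maximal $5m\sqrt\epsilon$-separated subset of the unit ball. Comparing volumes gives $|P|\ge(5m\sqrt\epsilon)^{-d}$. Draw $\mathbf a_1,\dots,\mathbf a_m$ independently and uniformly from $P$. Take $f_0=\frac12|\mathbf w|^2$, $f_i=\frac12|\mathbf w-\mathbf a_i|^2$, $\mathbf w_0=\mathbf 0$ and $r_0=2$. Both assumptions hold.

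An $\epsilon$-solution $\hat{\mathbf w}$ satisfies $|m\hat{\mathbf w}-\sum_j\mathbf a_j|\le2m\sqrt\epsilon$. Given the other $\mathbf a_j$, it therefore identifies $\mathbf a_i$. Condition on the other $\mathbf a_j$ and on all randomness of the protocol. The bits sent by worker $i$ then determine the output, and the possible bit strings form a prefix-free set. Their expected length is at least their entropy, which by Fano's inequality is at least $(1-\gamma)\log_2|P|-1$ on average. ∎

For constant $\gamma<1$ and $\epsilon\le(5m)^{-4}$, this is $\Omega(d\log(1/\epsilon))-1$, so Theorem 1 is optimal for constant $K$. The second bound shows that decoding with the local loss is essential.

**Theorem 5.** *Let $d\ge2$. Suppose a machine computes its output from the bits it receives and from shared randomness, without consulting any loss. Suppose it outputs a $\frac1{16}$-solution with probability at least $1-\gamma$ on every quadratic instance with $K=1$ and condition number $\kappa$. Then on some such instance it receives at least*

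$$(1-\gamma)(d-1)\log_2(\sqrt\kappa/3)-1$$

*bits in expectation.*

*Proof.* For a unit vector $\mathbf a$, let every $f_i$ equal $\frac12|\mathbf w-\mathbf a|_{\mathbf H}^2$, where $\mathbf H=\mathbf a\mathbf a^T+\kappa(\mathbf I-\mathbf a\mathbf a^T)$. Take $\mathbf w_0=\mathbf 0$ and $r_0=2$. Both assumptions hold.

Write a $\frac1{16}$-solution as $\alpha\mathbf a+\mathbf v$ with $\mathbf v\perp\mathbf a$. Then $(\alpha-1)^2+\kappa|\mathbf v|^2\le1/4$, so it makes an angle of at most $\kappa^{-1/2}$ with $\mathbf a$. It therefore identifies $\mathbf a$ within any $3\kappa^{-1/2}$-separated set of unit vectors. Lifting a packing of the unit ball of $\mathbb R^{d-1}$ to a hemisphere gives such a set of size at least $(\sqrt\kappa/3)^{d-1}$. Fano's inequality concludes as in Theorem 4. ∎

**Remark 5.** *Theorem 5 applies whenever some machine reconstructs the iterates through fixed decoders, as it does with sign, top-$k$ or lattice compression of gradients, Newton directions or Hessians. As $\kappa$ grows, such methods use unboundedly more bits than Algorithm 1.*

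## VI. Conclusion and Future Work

For convex losses with similar Hessians, an approximate Newton method can run with one round per iteration and a constant number of bits per coordinate, while keeping its independence of the condition number. The resulting bit complexity is optimal.

Three questions remain open. The first is whether Theorem 1 can be achieved with polynomial local computation; our fast code covers only quadratic losses. The second is the optimal dependence on $K$, which we have not determined. The third is whether a similar theorem holds for indefinite Hessians, as allowed in [1]. The recent first order theory for that case [28] is a natural starting point.
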